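\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\hL}{\hat\Lambda}
\newcommand{\pto}{\stackrel{p}{\rightarrow}}
\newcommand{\dto}{\stackrel{d}{\rightarrow}}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Asymptotic Normality for Local Polynomial Estimation in the Promotion Time Cure Model}\\[0.3cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
Cure models describe survival data in which some subjects never fail. For the Yakovlev promotion time cure model, Lin and Huang (2019) estimate the covariate effect by local polynomial likelihood. Their main theorem gives the asymptotic bias, variance and normality of the estimate when the baseline parameter is known or is estimated at the root-$n$ rate. We give a short, self-contained proof. The likelihood equation is rewritten, with no remainder, in the form of a weighted least squares normal equation, and existence, consistency, bias and normality are all read from it. The proof covers every polynomial order and every bandwidth with $h\to0$ and $nh\to\infty$. The printed statement needs two corrections: a bracket in the variance is misplaced, and the case of an estimated baseline needs a regularity condition that was left tacit. Examples show that the statement is false without them.
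\end{abstract}

\section{Introduction}

When a treatment removes the risk of failure for part of a population, the survival curve has a positive limit. Such data are usually analyzed with a mixture model (Berkson and Gage (1952)) or with the Yakovlev promotion time cure model (Yakovlev and Tsodikov (1996); Chen et al.\ (1999); Zeng et al.\ (2006)). In the latter, the failure time $T$ depends on a covariate $X$ through
\begin{equation}\label{model}
P(T>t\mid X)=\exp\{-\theta(X)F(t;\gamma_0)\},\qquad \theta(X)=\exp\{m(X)\},
\end{equation}
where $F$ is a baseline distribution function. The cure rate is $\exp\{-\theta(X)\}$, so the function of interest is $m(\cdot)$. Chen and Du (2018) estimate it by splines. Lin and Huang (2019), referred to below as LH, take a parametric baseline and use local polynomial likelihood (Tibshirani and Hastie (1987); Fan and Gijbels (1996)). Their main result, Theorem 2 of LH, is the asymptotic normality of this estimate, with explicit bias and variance.

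Results of this kind are usually proved in one of three ways. LH follow Fan et al.\ (1997): they prove consistency from a cubic expansion of the likelihood, linearize the score, expand its mean and variance, and check a Lyapounov condition. The convexity method (Pollard (1991); Hjort and Pollard (1993)), applied to local polynomials by Fan et al.\ (1995), avoids the separate consistency proof. It needs a quadratic expansion with a remainder, a lemma on uniform convergence of convex functions, and a lemma on nearness of maximizers. Bach (2010) and Kuchibhotla (2018) bound the distance from the maximizer to one Newton step, by self-concordance and by a fixed point theorem respectively. All three approximate the estimate by a linear function of the score at the Taylor polynomial of $m(\cdot)$. That score is not centered, so a further expansion is needed to find the bias.

In this paper we replace the approximation by an identity. Writing $e^t=1+t\,g(t)$, where $t$ is the difference between the fitted polynomial and the true curve at a data point, turns the likelihood equation into
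\[
A\hat\alpha=Z+B .
\]
Here $\hat\alpha$ is the rescaled estimation error and $A$ is a weighted moment matrix. The vector $Z$ is exactly centered when the baseline is known, and $B$ is a weighted average of the Taylor errors of $m(\cdot)$. Thus $A^{-1}Z$ is the Gaussian term and $A^{-1}B$ is the bias. The same identity locates the maximizer, so no general lemma on $M$-estimators is needed.

The ingredients are classical, and our contribution is their arrangement. The split into $A^{-1}Z$ and $A^{-1}B$ is the usual analysis of local least squares (Ruppert and Wand (1994); Fan and Gijbels (1996)), and the factor $g$ is the mean value form of the score. The link between likelihood equations and weighted least squares is familiar from Nelder and Wedderburn (1972). Bach (2010), the work closest to ours in spirit, uses it as an approximation. Locating a root by examining the boundary of a small ball is also standard (Portnoy (1984); Fahrmeir and Kaufmann (1985)).

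Section 2 derives the identity and states the theorem. Section 3 gives three examples concerning its formulation, and Section 4 discusses its scope. The conditions and proofs are in the Appendix.

\section{Methodology}

\subsection{Estimation}

The data are independent copies $(Y_i,\Delta_i,X_i)$, $i=1,\dots,n$, of $(Y,\Delta,X)$, where $X$ is real, $Y=\min(T,C)$ and $\Delta=I(T<C)$. As in LH, the failure time $T$ and the censoring time $C$ are independent given $X$, and both may be infinite. The baseline $F(\cdot;\gamma)$ has a density $f(\cdot;\gamma)$ on $(0,\infty)$, and $F(\infty;\gamma)=1$. Let $\hat\gamma$ be the parameter value used in the fit, with $\hat\gamma=\gamma_0$ when the baseline is known. Put
\[
\Lambda_i=\theta(X_i)F(Y_i;\gamma_0),\qquad \hL_i=\theta(X_i)F(Y_i;\hat\gamma),\qquad q(z)=E(\Delta\mid X=z).
\]
The distribution of the responses enters through the next lemma.

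\begin{lemma}\label{moments}
Under model (\ref{model}), $E(\Lambda\mid X)=E\{(\Delta-\Lambda)^2\mid X\}=q(X)$.
\end{lemma}

These are the standard moment identities for a counting process and its compensator (Andersen et al.\ (1993)); the one for $\Lambda$ also appears in Fan et al.\ (1997) and in LH. The Appendix proves both by direct integration.

Fix a point $x$, an order $p\ge0$, a kernel $K$ and a bandwidth $h$. Let $u_i=(X_i-x)/h$ and $U_i=(1,u_i,\dots,u_i^p)^T$. For scalars, vectors or matrices $a_1,\dots,a_n$, denote the local average by
\[
\av{a}=\frac1{nh}\sum_{i=1}^n K(u_i)\,a_i .
\]
With $\tilde{\mathbf x}_i=(1,X_i-x,\dots,(X_i-x)^p)^T$, the estimate $\hat\beta$ of LH maximizes over $\mathbb R^{p+1}$ the local likelihood
\begin{equation}\label{loclik}
\ell_x(\beta)=\av{\Delta\,\tilde{\mathbf x}^T\beta-\exp(\tilde{\mathbf x}^T\beta)F(Y;\hat\gamma)},
\end{equation}
where we have omitted the term $\av{\Delta\log f(Y;\hat\gamma)}$, which is free of $\beta$. The target is $\beta^0=(m(x),m'(x),\dots,m^{(p)}(x)/p!)^T$.

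Let $H=\mathrm{diag}(1,h,\dots,h^p)$ and $\alpha=H(\beta-\beta^0)$. The Taylor error and the error of the fit at $X_i$ are
\[
R_i=m(X_i)-\tilde{\mathbf x}_i^T\beta^0,\qquad
t_i=\tilde{\mathbf x}_i^T\beta-m(X_i)=U_i^T\alpha-R_i .
\]
Up to an additive constant, (\ref{loclik}) equals $Q(\alpha)=\av{\Delta t-\hL e^{t}}$. Define $g(t)=(e^t-1)/t$ and $g(0)=1$, so that $g$ is positive and continuous.

\begin{lemma}\label{exact}
For any $\alpha$, put $w_i=\hL_i\,g(t_i)\ge0$. Then
\begin{equation}\label{identity}
\nabla Q(\alpha)=Z+B-A\alpha,
\end{equation}
where $Z=\av{(\Delta-\hL)U}$, $B=\av{wRU}$ and $A=\av{wUU^T}$.
\end{lemma}

To prove it, substitute $\hL_ie^{t_i}=\hL_i+w_i(U_i^T\alpha-R_i)$ into $\nabla Q(\alpha)=\av{(\Delta-\hL e^t)U}$. The weights $w_i$ depend on $\alpha$, but on a shrinking ball they differ from $\hL_i$ only by factors that tend uniformly to one.

\subsection{Asymptotic Properties}

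Write $\bu=(1,u,\dots,u^p)^T$ and
\[
S=\int\bu\bu^TK(u)\,du,\qquad S^*=\int\bu\bu^TK^2(u)\,du,\qquad c=\int\bu\,u^{p+1}K(u)\,du .
\]
The matrix $S$ is positive definite, since $K$ is a density and a nonzero polynomial has finitely many zeros. Following LH, set
\[
S_1=q(x)S,\qquad S_2=E\big[\{\Delta-\theta(x)F(Y;\gamma_0)\}^2\mid X=x\big]\,S^* .
\]

\begin{theorem}\label{main}
Assume conditions (C1)--(C4) in the Appendix, and let $p\ge0$ be any integer.

\noindent (a) Let $\hat\gamma=\gamma_0$. With probability tending to one, (\ref{loclik}) has a unique maximizer $\hat\beta$. It satisfies $H(\hat\beta-\beta^0)\pto0$ and
\[
\sqrt{nh}\,\{H(\hat\beta-\beta^0)-b_n(x)\}\dto N_{p+1}\big(0,\;f_X(x)^{-1}S_1^{-1}S_2S_1^{-1}\big),
\]
where $f_X$ is the density of $X$ and
\begin{equation}\label{bias}
b_n(x)=\frac{m^{(p+1)}(x)}{(p+1)!}\,h^{p+1}S^{-1}c+o_p(h^{p+1}).
\end{equation}
The limiting covariance matrix equals $\{f_X(x)q(x)\}^{-1}S^{-1}S^*S^{-1}$.

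\noindent (b) Under the additional condition (C5), the same conclusions hold for every estimator $\hat\gamma$ with $\hat\gamma-\gamma_0=O_p(n^{-1/2})$.
\end{theorem}

This is Theorem 2 of LH together with their consistency result, Theorem 1. Conditions (C1)--(C4) follow from their hypotheses, and their moment condition (A7) and third derivative condition (A9) are not used. The order $p$ need not be odd, and $nh^{2p+3}$ need not be bounded. In (b), $\hat\gamma$ may depend on the same sample in any way.

The statement departs from the printed one in two places. First, LH print $\{[\Delta-\theta(x)]F(Y;\gamma_0)\}^2$ inside $S_2$, while their proof uses the expression given here. Second, their proof of (b) takes for granted that $F(Y;\hat\gamma)$ inherits the root-$n$ rate of $\hat\gamma$. The Lipschitz condition (C5) makes this explicit. The next section shows that (C5) holds for the usual baselines and that neither correction can be omitted.

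\section{Examples}

\noindent{\bf Example 1: regular baselines.}\\
Suppose that, on a ball around $\gamma_0$, the density $f(t;\gamma)$ is continuously differentiable in $\gamma$ and $\int|\partial_\gamma f(s;\gamma)|\,ds\le L$. Integrating along the segment from $\gamma_0$ to $\gamma$ gives
\[
|F(t;\gamma)-F(t;\gamma_0)|\le\int|f(s;\gamma)-f(s;\gamma_0)|\,ds\le L|\gamma-\gamma_0| ,
\]
so (C5) holds with a constant $L$. By the Cauchy--Schwarz inequality, such an $L$ exists when the Fisher information of the baseline family is bounded on the ball. This covers the exponential baseline used by LH, as well as the Weibull, gamma and lognormal families.

\medskip
\noindent{\bf Example 2: the bracket in $S_2$.}\\
Let $m\equiv0$ and $C\equiv\infty$. Then $F(Y;\gamma_0)=1$ whenever $\Delta=0$, so the printed factor in $S_2$ is $P(\Delta=0)=e^{-1}$. By Theorem \ref{main}, the true factor is $q(x)=1-e^{-1}$.

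\medskip
\noindent{\bf Example 3: part (b) fails without (C5).}\\
Keep $m\equiv0$ and $C\equiv\infty$, and take $X\sim N(0,1)$, $x=0$, $p=1$ and $h=n^{-1/5}$. Let $\psi\ge0$ be a nonzero smooth function with compact support in $(0,1)$ and $|\psi'|\le1/2$. Put $\gamma_0=0$, $F(t;0)=F_0(t)=1-e^{-t}$, and
\[
F(t;\gamma)=F_0(t)+\mathrm{sgn}(\gamma)\,\epsilon\,\psi\{F_0(t)/\epsilon\},\qquad \epsilon=|\gamma|^{1/4},\quad 0<|\gamma|<1 .
\]
These are distribution functions with smooth positive densities. For each fixed $t$, both $F(t;\gamma)$ and $f(t;\gamma)$ are smooth in $\gamma$ and constant near $\gamma=0$, so all their $\gamma$-derivatives vanish at $\gamma_0$. Also, $(Y,\Delta)$ is independent of $X$. Hence conditions (A1)--(A8) of LH hold. Their (A9) holds for bounded $\beta$, as it does for every baseline.

Take $\hat\gamma=n^{-1/2}$, so that $\epsilon=n^{-1/8}$. The variable $\Lambda=F_0(Y)$ has density $e^{-v}$ on $(0,1)$ and its remaining mass at $1$. Therefore $E(\hL-\Delta)=E(\hL-\Lambda)=\epsilon^2\int\psi(v)e^{-\epsilon v}dv$. The average $\av{\hL-\Delta}$ has standard deviation $O(n^{-2/5})$, and so
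\[
n^{1/4}\av{\hL-\Delta}\pto f_X(0)\int\psi(v)\,dv>0 .
\]
If (b) held, we would have $H(\hat\beta-\beta^0)=O_p(n^{-2/5})$. Since $R_i=0$, the first likelihood equation would then give $\av{\hL-\Delta}=-\av{\hL(e^t-1)}=O_p(n^{-2/5})$, a contradiction.

\section{Discussion}

The proof is short because the exponential is linearized exactly, and about the true curve. The Taylor error of $m(\cdot)$ then enters linearly, as in least squares, and the cumulative hazard is bounded, so the Lindeberg condition is automatic. An estimated baseline costs one inequality, (\ref{plug}) below, which also shows that the rate $\hat\gamma-\gamma_0=o_p\{(nh)^{-1/2}\}$ suffices in (b).

As in LH, the rate of $\hat\gamma$ is a hypothesis of part (b). Their Theorem 3 is a separate statement about a particular estimator of $\gamma$, and we neither use nor reprove it. That estimator needs further study. Its score equals the ordinary likelihood score for $\gamma$, which has mean zero under independent censoring, minus
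\[
I(Y<\infty)(1-\Delta)\,\frac{\theta(X)\,\partial_\gamma F(Y;\gamma_0)}{\exp[\theta(X)\{1-F(Y;\gamma_0)\}]-1}.
\]
For an exponential baseline with rate $\gamma$, this term is positive for every subject censored at a time in $(0,\infty)$. The score is therefore not centered when such censoring occurs.

\section{Appendix}

\noindent{\bf Conditions (C):}
\begin{enumerate}
\item[(C1)] $K$ is a bounded, compactly supported probability density.
\item[(C2)] $m(\cdot)$ is $p+1$ times differentiable at $x$.
\item[(C3)] $f_X$ and $q$ are continuous and positive at $x$.
\item[(C4)] $h\to0$ and $nh\to\infty$.
\item[(C5)] (For part (b) only.) For $\gamma$ near $\gamma_0$ and all $t$, $|F(t;\gamma)-F(t;\gamma_0)|\le L(t)|\gamma-\gamma_0|$, where $E\{L(Y)\mid X=z\}$ is bounded for $z$ near $x$.
\end{enumerate}
Conditions (C1)--(C4) are contained in (A1), (A2), (A4), (A5) and (A8) of LH, together with the invertibility of $S_1$ that their statement presupposes.

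\bigskip
\noindent{\bf Proof of Lemma \ref{moments}}\\
Condition on $(X,C)$, and write $\theta=\theta(X)$, $F=F(\cdot;\gamma_0)$ and $a=\theta F(C)\le\theta$. By (\ref{model}) and conditional independence, we may take $T=\inf\{t:\theta F(t)\ge V\}$, where $V$ is standard exponential and $\inf\emptyset=\infty$. Since $F$ is continuous, $\theta F(T)=\min(V,\theta)$. Hence $\Lambda=\min(V,a)$ and $\Delta=I(V<a)$ almost surely. It follows that $E\Lambda=\int_0^ae^{-v}dv=1-e^{-a}=E\Delta$, and
\[
E(\Delta-\Lambda)^2=\int_0^a(1-v)^2e^{-v}dv+a^2e^{-a}
=\Big[-(1+v^2)e^{-v}\Big]_0^a+a^2e^{-a}=1-e^{-a}.
\]
Averaging over $C$ given $X$ proves the lemma. \hfill$\square$

\bigskip
\noindent{\bf Proof of Theorem \ref{main}}\\
We treat (a) and (b) together. Put $\kappa=f_X(x)q(x)$ and $\mu=m^{(p+1)}(x)/(p+1)!$. Only indices with $K(u_i)>0$ matter. For these, $U_i$ and $\Lambda_i\le\theta(X_i)$ are bounded by a constant once $n$ is large, and Taylor's theorem gives, uniformly in $i$,
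\begin{equation}\label{taylor}
R_i=h^{p+1}\{\mu u_i^{p+1}+o(1)\}.
\end{equation}

\medskip
\noindent{\it Step 1: local averages.} Let $W$ be either $\Lambda$ or $(\Delta-\Lambda)^2$. For bounded, measurable and compactly supported $\phi$, Lemma \ref{moments} and (C3) give
\begin{equation}\label{change}
h^{-1}E\{\phi(u_1)W_1\}=\int\phi(u)\,(f_Xq)(x+hu)\,du\rightarrow\kappa\int\phi(u)\,du .
\end{equation}
Consequently, for every integer $k\ge0$,
\begin{equation}\label{limits}
\av{\Lambda u^k}\pto\kappa\int u^kK(u)\,du,\qquad
\sqrt{nh}\,\av{(\Delta-\Lambda)U}\dto N_{p+1}(0,\kappa S^*).
\end{equation}
Indeed, by (\ref{change}) and the boundedness of $\Lambda_i$, the first average has the stated limiting mean and variance $O\{(nh)^{-1}\}$. The second quantity is a sum of independent vectors, centered by Lemma \ref{moments}, whose total covariance tends to $\kappa S^*$ by (\ref{change}). They are uniformly $O\{(nh)^{-1/2}\}$, so the Lindeberg--Feller theorem applies (van der Vaart (1998), Proposition 2.27).

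In case (a), $\hL=\Lambda$. In case (b), with probability tending to one,
\begin{equation}\label{plug}
\av{|\hL-\Lambda|}\le|\hat\gamma-\gamma_0|\,\av{\theta(X)L(Y)}=O_p(n^{-1/2})=o_p\{(nh)^{-1/2}\},
\end{equation}
because $\av{\theta(X)L(Y)}$ has bounded mean. Thus, in both cases, (\ref{limits}) also holds with $\hL$ in place of $\Lambda$. In particular, $\sqrt{nh}\,Z\dto N_{p+1}(0,\kappa S^*)$.

\medskip
\noindent{\it Step 2: solving the likelihood equation.} By Step 1, $\av{\hL UU^T}\pto\kappa S$, so we may work on the event that this matrix is positive definite. There the Hessian $-\av{\hL e^tUU^T}$ is negative definite for every $\alpha$, and $Q$ is strictly concave. Let $\hat\alpha$ maximize $Q$ over the closed ball
\[
|\alpha|\le r_n=(nh)^{-1/4}+h^{1/2},
\]
and evaluate $t_i$, $w_i$, $A$ and $B$ at $\hat\alpha$. Since $r_n\to0$, we have $t_i\to0$, and hence $w_i=\hL_i\{1+o(1)\}$, uniformly in $i$. Step 1 and (\ref{taylor}) therefore give
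\begin{equation}\label{AB}
A=\kappa S+o_p(1),\qquad B=h^{p+1}\{\kappa\mu c+o_p(1)\}.
\end{equation}

The function $s\mapsto Q(s\hat\alpha)$ on $[0,1]$ is largest at $s=1$, so $\hat\alpha^T\nabla Q(\hat\alpha)\ge0$. By (\ref{identity}), this says that $\hat\alpha^TA\hat\alpha\le\hat\alpha^T(Z+B)$. Hence
\[
|\hat\alpha|\le\frac{|Z+B|}{\lambda_{\min}(A)}=O_p\{(nh)^{-1/2}+h^{p+1}\}=o_p(r_n).
\]
With probability tending to one, $\hat\alpha$ is thus interior to the ball, and $\nabla Q(\hat\alpha)=0$. By strict concavity it is then the unique global maximizer, so $H(\hat\beta-\beta^0)=\hat\alpha\pto0$, and (\ref{identity}) becomes
\[
H(\hat\beta-\beta^0)=A^{-1}B+A^{-1}Z .
\]
By (\ref{AB}), $b_n(x)=A^{-1}B$ has the form (\ref{bias}). By Slutsky's theorem,
\[
\sqrt{nh}\,A^{-1}Z\dto N_{p+1}(0,\kappa^{-1}S^{-1}S^*S^{-1}).
\]
Lemma \ref{moments} gives $S_2=q(x)S^*$, so this covariance matrix is $f_X(x)^{-1}S_1^{-1}S_2S_1^{-1}$. \hfill$\square$

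\begin{thebibliography}{99}

\bibitem{abgk} Andersen, P. K., Borgan, \O., Gill, R. D., and Keiding, N. (1993), \emph{Statistical Models Based on Counting Processes}, New York: Springer.

\bibitem{bach} Bach, F. (2010), ``Self-Concordant Analysis for Logistic Regression,'' \emph{Electronic Journal of Statistics}, 4, 384--414.

\bibitem{bg} Berkson, J. and Gage, R. P. (1952), ``Survival Curve for Cancer Patients Following Treatment,'' \emph{Journal of the American Statistical Association}, 47, 501--515.

\bibitem{cis} Chen, M. H., Ibrahim, J. G., and Sinha, D. (1999), ``A New Bayesian Model for Survival Data with a Surviving Fraction,'' \emph{Journal of the American Statistical Association}, 94, 909--919.

\bibitem{cd} Chen, T. and Du, P. (2018), ``Promotion Time Cure Rate Model with Nonparametric Form of Covariate Effects,'' \emph{Statistics in Medicine}, 37, 1625--1635.

\bibitem{fk} Fahrmeir, L. and Kaufmann, H. (1985), ``Consistency and Asymptotic Normality of the Maximum Likelihood Estimator in Generalized Linear Models,'' \emph{The Annals of Statistics}, 13, 342--368.

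\bibitem{fg} Fan, J. and Gijbels, I. (1996), \emph{Local Polynomial Modelling and Its Applications}, London: Chapman and Hall.

\bibitem{fgk} Fan, J., Gijbels, I., and King, M. (1997), ``Local Likelihood and Local Partial Likelihood in Hazard Regression,'' \emph{The Annals of Statistics}, 25, 1661--1690.

\bibitem{fhw} Fan, J., Heckman, N. E., and Wand, M. P. (1995), ``Local Polynomial Kernel Regression for Generalized Linear Models and Quasi-Likelihood Functions,'' \emph{Journal of the American Statistical Association}, 90, 141--150.

\bibitem{hp} Hjort, N. L. and Pollard, D. (1993), ``Asymptotics for Minimisers of Convex Processes,'' preprint, arXiv:1107.3806.

\bibitem{ku} Kuchibhotla, A. K. (2018), ``Deterministic Inequalities for Smooth M-estimators,'' arXiv:1809.05172.

\bibitem{lh} Lin, L.-H. and Huang, L.-S. (2019), ``Yakovlev Promotion Time Cure Model with Local Polynomial Estimation,'' arXiv:1911.00741.

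\bibitem{nw} Nelder, J. A. and Wedderburn, R. W. M. (1972), ``Generalized Linear Models,'' \emph{Journal of the Royal Statistical Society, Series A}, 135, 370--384.

\bibitem{pol} Pollard, D. (1991), ``Asymptotics for Least Absolute Deviation Regression Estimators,'' \emph{Econometric Theory}, 7, 186--199.

\bibitem{por} Portnoy, S. (1984), ``Asymptotic Behavior of $M$-Estimators of $p$ Regression Parameters when $p^2/n$ is Large. I. Consistency,'' \emph{The Annals of Statistics}, 12, 1298--1309.

\bibitem{rw} Ruppert, D. and Wand, M. P. (1994), ``Multivariate Locally Weighted Least Squares Regression,'' \emph{The Annals of Statistics}, 22, 1346--1370.

\bibitem{th} Tibshirani, R. and Hastie, T. (1987), ``Local Likelihood Estimation,'' \emph{Journal of the American Statistical Association}, 82, 559--567.

\bibitem{vdv} van der Vaart, A. W. (1998), \emph{Asymptotic Statistics}, Cambridge: Cambridge University Press.

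\bibitem{yt} Yakovlev, A. Y. and Tsodikov, A. D. (1996), \emph{Stochastic Models of Tumor Latency and Their Biostatistical Applications}, Singapore: World Scientific.

\bibitem{zyi} Zeng, D., Yin, G., and Ibrahim, J. G. (2006), ``Semiparametric Transformation Models for Survival Data with a Cure Fraction,'' \emph{Journal of the American Statistical Association}, 101, 670--684.

\end{thebibliography}
\end{document}
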